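# Robust concepts without large margins: Tight bounds for a majority of half-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** A concept is ℓ-robust if moving an example by a distance ℓ never changes its label. Robust intersections of t half-spaces survive random projection to O(log t) dimensions when ℓ and the error are fixed. What happens if the intersection is replaced by a majority vote? Let ℓ be below an absolute constant, let t ≥ 1/ℓ², and let the number of attributes n be at least a constant times t/ℓ². We show that every fixed map that makes all ℓ-robust majorities of t half-spaces linearly separable has dimension exp(Ω(√t/ℓ)) and margin exp(−Ω(√t/ℓ)). A standard kernel attains margin exp(−O(√t/ℓ)), and dimension n·exp(O(√t/ℓ)) suffices. In the same range, any linear projection chosen independently of the concept and the data needs Ω(t/(ℓ² log t)) dimensions to allow prediction noticeably better than chance. This is tight up to the logarithm.

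**Keywords** Robust concepts · Random projection · Margin complexity · Sign-rank

## 1. Introduction

Many categories are decided by the weight of the evidence. Think of a diagnosis that is made when most items on a checklist are present. A patient may be a clear case, in that no small change in the measurements would alter the diagnosis, and yet be borderline on many individual items. Are clear cases of such a category easy to recognize from a general-purpose summary of the measurements?

Arriaga and Vempala (2006) introduced the model in which this question can be asked. They measure robustness in the space of the examples, and distinguish it from the margin of a support vector machine, which is measured after the examples have been lifted to another space. They show that robust half-spaces, their intersections, and balls can be learned from a short random projection. They close by asking for classes on which robustness fails to help.

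We study the majority of t half-spaces, that is, a vote among one layer of perceptrons. If every example is far from *each* of the t hyperplanes, then the known methods apply. Robustness asks only that the *outcome of the vote* be stable. We show that the difference is exponential.

| | Distance ℓ from each hyperplane (known upper bounds) | ℓ-robust majority (this paper) |
|---|---|---|
| 1/margin of the best lifting | $t^{O(1/\ell)}$ | $\exp(\Theta(\sqrt t/\ell))$ |
| Projection dimension, constant error | $O(\ell^{-2}\log t)$ | $\Omega(\ell^{-2}t/\log t)$ and $O(\ell^{-2}t)$ |

Our lower bounds hold in the range

$$\ell\le \ell_0,\qquad t\ge 1/\ell^2 \text{ odd},\qquad n\ge C_0\,t/\ell^2, \tag{1}$$

where $\ell_0$ and $C_0$ are absolute constants. This includes constant robustness with $n=O(t)$ attributes. The main result, Theorem 2, covers every fixed lifting, however nonlinear or hard to compute. It also shows that giving up the margin does not help, since linear separability alone requires $\exp(\Omega(\sqrt t/\ell))$ features. These bounds concern representations fixed in advance. They are not time lower bounds for algorithms that learn their features.

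The hard concept tests whether a vector has many nearly vanishing coordinates in an unknown orthonormal basis. In Section 3, we use heavy-tailed distributions to hide this stable property from all polynomials of degree up to a constant times $\sqrt t/\ell$. Section 4 derives the lower bounds and the corresponding upper bounds.

### 1.1. Related work

Klivans and Servedio (2008) improved the running time for robust intersections by using polynomial threshold functions. Goel and Klivans (2019) used a kernel to learn intersections and majorities in time $\mathrm{poly}(n,t^{1/\ell})$ at constant error, assuming margin ℓ for each half-space. For an intersection, robustness forces every negative example to violate some constraint by $\Omega(\ell^2)$, provided a positive example exists (Gottlieb et al., 2018; Patel & Vempala, 2026). Our results show that robustness has no comparable consequence for majorities.

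Exponential lower bounds for embeddings into half-spaces go back to Ben-David et al. (2002) and Forster (2002). For combinations of half-spaces, see Razborov and Sherstov (2010) and the degree bounds of Sherstov (2013). Those instances lie on the Boolean cube, and their robustness tends to zero with the dimension. Similarly, the kernel lower bounds for a ReLU neuron of Yehudai and Shamir (2019) and Kamath et al. (2020) use polynomially large weights. Barzilai (2026) gives a recent distribution-free separation of learned and fixed features. Hard concepts can be made robust with error-correcting codes (Degwekar et al., 2019), but the concept then contains a decoder. We know of no earlier superpolynomial embedding lower bound for a majority of half-spaces at constant robustness.

Several ingredients come from earlier work:

- Moment matching is the standard way to show that support size is hard to estimate (Valiant & Valiant, 2011; Wu & Yang, 2019).
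- Lemma 1 is a variant of the dual polynomial for OR of Špalek (2008). Bun et al. (2018) used the decay of such duals for image-size testing, and Bouland et al. (2017) combined duals with gapped majorities.
- Making a dual witness dominate the uniform measure, in order to apply Forster's theorem, is the strategy of Razborov and Sherstov (2010).
- The upper bound uses band-limited smoothing, as in Diakonikolas et al. (2010), and the kernel of Shalev-Shwartz et al. (2011).

What is new is a witness supported on robust points of the sphere, and a smoothing adapted to the hyperplanes. Together they determine the exponent with no logarithmic loss.

## 2. The model

Examples lie in the Euclidean unit ball $B^n$, whose boundary is $S^{n-1}$. A concept is a function $f:\mathbb R^n\to\{-1,1\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1.** A point x is *ℓ-robust* for f if f is constant on the closed ball of radius ℓ about x. A distribution on $B^n$ is ℓ-robust for f if it is concentrated on such points.

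For odd t, let Maj(t,n) be the class of concepts that are positive exactly when more than half of t inequalities $w_j\cdot x\ge b_j$ hold. Here the $w_j$ are unit vectors and the $b_j$ are real numbers.

**Definition 2.** A *lifting* for ℓ-robust majorities is a map Φ from $B^n$ to the unit ball of a Hilbert space with the following property. For each $f\in\mathrm{Maj}(t,n)$ there is a unit vector $W_f$ such that

$$f(x)\,\langle W_f,\Phi(x)\rangle>0\qquad\text{for every } x\in B^n \text{ that is } \ell\text{-robust for } f.$$

Its *dimension* is that of the Hilbert space. It has *margin* γ if the left side is always at least γ.

### 2.1. Connection to existing models

Form the partial sign matrix whose rows are concepts, whose columns are points, and whose entries are defined at the robust pairs. The least dimension of a lifting is the sign-rank of this matrix. The reciprocal of the best margin is its margin complexity. A lower bound on these quantities therefore applies to all kernels and all fixed families of features at once.

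## 3. The main tool: robust examples with matching moments

We start in one dimension. Call M *admissible* if M = 4L for an odd positive integer L.

**Lemma 1.** *For admissible M there are distributions $\nu_+,\nu_-$ on the integers in $[-M,M]$ such that:*

1. *their moments of order at most M agree;*
2. *$\nu_+(0)\ge1/6$ and $\nu_-(0)=0$;*
3. *under either one, $\mathsf E\,e^{u^2/2M}\le 1+100/M$.*

**Proof:** Let $T_L$ be the Chebyshev polynomial of degree L, and put

$$q(u)=\left(\frac{4T_L(u/M)}{u}\right)^4,\qquad a(u)=q(u)\binom{2M}{M+u}\Big/\binom{2M}{M}.$$

Since L is odd, q is a polynomial of degree M − 4 with q(0) = 1. On [−1,1] we have $|T_L(y)|\le\min(1,L|y|)$. The ratio of binomial coefficients equals $\prod_{i=1}^{|u|}\left(1-\frac{2i-1}{M+i}\right)$, which is at most $e^{-u^2/2M}$. So for integers $|u|\le M$,

$$0\le a(u)\le e^{-u^2/2M}\min(1,256/u^4).$$

The finite difference of order 2M annihilates polynomials of smaller degree. Hence $\sum_u(-1)^ua(u)P(u)=0$ whenever $\deg P\le M$. In particular, the even and the odd integers have the same total weight Z. The even sum shows $Z\ge a(0)=1$, and the odd sum shows

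$$Z\le 2\left(2+256\,(5^{-4}+7^{-4}+\cdots)\right)<6.$$

Let $\nu_+$ and $\nu_-$ be a/Z restricted to the even and the odd integers respectively. Parts 1 and 2 follow. For part 3, use $e^y\le1+ye^y$:

$$\mathsf E\,e^{u^2/2M}-1\le\frac1{2M}\sum_u u^2\min(1,256/u^4)\le\frac{30+64}{M}.\qquad\square$$

Next we define the concept. Assume (1), and set

$$s=20\lfloor t/60\rfloor,\qquad \rho=\frac{\sqrt s}{27\,\ell}.$$

Then $t/6\le s\le t/3$, $\rho=\Theta(\sqrt t/\ell)$, and $\rho\le s$.

Take the 2s half-spaces $\rho x_i\le 1/2$ and $\rho x_i\ge-1/2$ for $i\le s$. A point x lies in exactly s + z(x) of them, where

$$z(x)=\#\{i\le s:\ |\rho x_i|\le 1/2\}.$$

Add $(t+1)/2-11s/10$ half-spaces that contain $2B^n$, and $(t-1)/2-9s/10$ that miss it. Let $f_0$ be the majority of these t half-spaces. On $2B^n$ it is positive exactly when $z(x)\ge s/10$.

Call $u\in\mathbb Z^s$ a *pattern of type +1* if it has at least 3s/20 zero entries, and a *pattern of type −1* if it has at most s/20.

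**Lemma 2.** *Let u be a pattern of type σ. If $x\in2B^n$ and $(x_1,\dots,x_s)$ is within distance 3ℓ of u/ρ, then $f_0(x)=\sigma$.*

**Proof:** We have $\sum_{i\le s}(\rho x_i-u_i)^2\le s/81$. So fewer than s/20 indices satisfy $|\rho x_i-u_i|\ge1/2$. Every other index is counted by z(x) exactly when $u_i=0$. □

For σ = ±1, let $\pi_{\sigma,\lambda}$ be the distribution on $\mathbb Z^s$ with independent coordinates drawn from $\lambda\delta_0+(1-\lambda)\nu_\sigma$. Suppose $0\le\lambda\le1/30$. A coordinate vanishes with probability at least 1/6 if σ = 1, and at most 1/30 if σ = −1. By Hoeffding's inequality,

$$\mathsf P(u\text{ is not a pattern of type }\sigma)\le e^{-s/1800}. \tag{2}$$

Lemma 1 and Markov's inequality give

$$\mathsf E\,e^{\|u\|^2/2M}\le e^{100s/M},\qquad \mathsf P(\|u\|>a)\le e^{-a^2/4M}\quad\text{for } a\ge20\sqrt s. \tag{3}$$

The main theorem of this section combines these distributions into one measure.

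**Theorem 1.** *Assume (1). There are an integer $M\ge c\sqrt t/\ell$ and a finite nonnegative measure μ on $S^{n-1}$ with the following properties.*

1. *For μ-almost every x, the vector $(x_1,\dots,x_s)$ is within ℓ of u/ρ for a pattern u of type $f_0(x)$. In particular, x is 2ℓ-robust for $f_0$.*
2. *The measure μ dominates the uniform probability measure outside a set of uniform measure at most $2^{-M}$.*
3. *Let Ψ be any measurable map from $S^{n-1}$ to the unit ball of a Euclidean space, and let U be a uniformly random orthogonal matrix. Then*
$$\mathsf E_U\left\|\int f_0(x)\Psi(Ux)\,d\mu(x)\right\|^2\le4^{-M}.$$

**Proof:** Put $\kappa=10^{-6}$. Let α ≤ 1/2 be a small absolute constant, and let M be the largest admissible number not exceeding αρ. We choose α first and $\ell_0$ afterwards, so that $M\ge\alpha\rho/2$ and $\ell_0\le\kappa/1080$. Note that s, n and $\rho^2/M$ are all at least M/α.

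*Step 1: an identity for polynomials.* Let P be a polynomial on $\mathbb R^s$ of degree at most M. By Lemma 1, its expectation under $\pi_{\sigma,\lambda}$ does not depend on σ. Each monomial involves at most M variables, so this expectation is a polynomial p(λ) of degree at most M. Also p(1) = P(0).

Interpolate at the nodes $\lambda_i=i/(30M)$, $0\le i\le M$. This gives numbers $\beta_i$, independent of P, with

$$p(1)+\sum_{i=0}^M\beta_i\,p(\lambda_i)=0,\qquad 0<|\beta_i|\le\frac{(30M)^M}{i!\,(M-i)!}.$$

Set $\sigma_i=\operatorname{sign}\beta_i$ and $\pi_i=\pi_{\sigma_i,\lambda_i}$. Add one more index ∗, with $\beta_*=\sigma_*=1$ and $\pi_*$ the point mass at the origin. Summing over all M + 2 indices, we have

$$\sum_i\beta_i\,\mathsf E_{\pi_i}P(u)=0,\qquad \sum_i|\beta_i|\le1+(60e)^M\le200^M. \tag{4}$$

*Step 2: the measure.* For an index i, draw $u\sim\pi_i$. Independently, let ζ consist of the first s coordinates of a uniform point of $S^{n-1}$, and let v be uniform on $S^{n-s-1}$. Put $y=u/\rho+\zeta$.

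Call the outcome *good* if u is a pattern of type $\sigma_i$, $\|u\|\le\kappa\rho/2$, and $\|\zeta\|\le\ell$. Since $n\ge C_0s/\ell^2$, concentration on the sphere gives $\mathsf P(\|\zeta\|>\ell)\le e^{-s}$. Together with (2) and (3), this gives

$$\mathsf P(\text{not good})\le e^{-s/1800}+e^{-\kappa^2\rho^2/16M}+e^{-s}\le\kappa^{2M} \tag{5}$$

when α is small enough. On a good outcome $\|y\|\le\kappa$, and we set

$$x=\left(y,\ \sqrt{1-\|y\|^2}\;v\right)\in S^{n-1}.$$

Let $\mu_i(E)=\mathsf P(\text{good and }x\in E)$, and define $\mu=\sum_i|\beta_i|\mu_i$.

Property 1 follows from Lemma 2. The measure $\mu_*$ is the uniform measure restricted to $\{\|\zeta\|\le\ell\}$, so property 2 follows from (5). Lemma 2 also shows that the signed measure $\Delta=f_0\,\mu$ equals $\sum_i\beta_i\mu_i$.

*Step 3: low degrees.* Let Q be a polynomial of degree at most M with |Q| ≤ 1 on $S^{n-1}$. We claim that

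$$\left|\int Q\,d\Delta\right|\le1000^{-M}. \tag{6}$$

Put $P(y)=\mathsf E_v\,Q(y,\sqrt{1-\|y\|^2}\,v)$. Terms of odd degree in v average to zero, so P is a polynomial of degree at most M. It is bounded by 1 on the unit ball. The extremal property of Chebyshev polynomials, applied on lines through the origin, gives $|P(y)|\le(2\|y\|)^M$ outside that ball. Since $\|y\|\le1+\|u\|/\rho$ on every outcome,

$$\mathsf E\,P(y)^2\le8^M\,\mathsf E\,e^{M\|u\|^2/\rho^2}\le8^Me^{200sM/\rho^2}\le25^M.$$

The middle step uses (3) and Jensen's inequality with exponent $2M^2/\rho^2\le1$. The last step uses $\rho^2\ge200s$.

Applying (4) for each fixed ζ gives $\sum_i\beta_i\mathsf E_iP(y)=0$. The good outcomes contribute exactly $\int Q\,d\Delta$ to this sum. By Cauchy–Schwarz and (5), the other outcomes contribute at most $200^M5^M\kappa^M$ in absolute value. This proves (6).

*Step 4: all degrees.* Let $G_j$ be the degree-j Gegenbauer polynomial for $S^{n-1}$, normalized by $G_j(1)=1$. We use two standard facts (see Atkinson & Han, 2012, Chapter 2). First, expanding Ψ in spherical harmonics gives

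$$\mathsf E_U\langle\Psi(Ux),\Psi(Ux')\rangle=\sum_{j\ge0}p_j\,G_j(x\cdot x'),$$

where $p_j$ is the squared $L^2$ norm of the degree-j component of Ψ. Thus $p_j\ge0$ and $\sum_jp_j\le1$. Second, Laplace's formula states that

$$G_j(\tau)=\mathsf E\left(\tau+\mathrm i\sqrt{1-\tau^2}\,Y\right)^j\qquad(|\tau|\le1),$$

where Y is a coordinate of a uniform point of $S^{n-2}$. In particular $|G_j|\le1$ on [−1,1].

It suffices to bound each $I_j=\iint G_j(x\cdot x')\,d\Delta(x)\,d\Delta(x')$ by $4^{-M}$. For j ≤ M, (4) and (6) give $|I_j|\le200^M1000^{-M}=5^{-M}$.

For j > M, Laplace's formula gives $|G_j(\tau)|\le\mathsf E\min(1,|\tau|+|Y|)^M$. Two good outcomes satisfy $|x\cdot x'|\le\kappa^2+|v\cdot v'|$. The probability that $|v\cdot v'|$ or |Y| exceeds κ is at most $4e^{-\kappa^2n/4}$, which is at most $\kappa^M$ for small α. Therefore

$$|I_j|\le200^{2M}\left((3\kappa)^M+\kappa^M\right)\le(0.16)^M.\qquad\square$$

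## 4. The cost of a fixed representation

### 4.1. Lifting to half-spaces

We need the following theorem of Forster (2002). Let $K\ge N$, and let $\phi_1,\dots,\phi_K\in\mathbb R^N$ be such that every N of them are linearly independent. Then there is an invertible matrix A for which the unit vectors $\phi_i'=A\phi_i/\|A\phi_i\|$ satisfy $\frac1K\sum_i\phi_i'\phi_i'^T=\frac1N I$.

**Theorem 2.** *Assume (1). Every lifting for ℓ-robust majorities of t half-spaces in $\mathbb R^n$ has dimension at least $\exp(c\sqrt t/\ell)$ and margin at most $\exp(-c\sqrt t/\ell)$.*

**Proof:** Partition $S^{n-1}$ into K cells of equal measure and diameter at most ℓ/20. This is possible with K arbitrarily large (Feige & Schechtman, 2002). Choose a point $z_i$ in each cell, and write [x] for the chosen point in the cell of x.

The map $\Psi(x)=\Phi([x])$ is measurable and takes finitely many values. By Theorem 1, some U satisfies

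$$\left\|\int f_0(x)\Psi(Ux)\,d\mu\right\|\le2^{-M}.$$

The concept $f(x)=f_0(U^Tx)$ belongs to Maj(t,n). For μ-almost every x, the point [Ux] is ℓ-robust for f and has label $f_0(x)$. Taking the inner product with $W=W_f$, we get

$$\int|\langle W,\Psi(Ux)\rangle|\,d\mu\le2^{-M}. \tag{7}$$

Since μ has mass at least 1/2, the margin is at most $2^{1-M}$.

Now suppose that the dimension N is finite, and take K ≥ N. The derivation of (7) used the lifting property only at $z_1,\dots,z_K$. The concepts induce finitely many partial labellings of these points. Fix one vector W for each labelling.

The resulting finitely many strict inequalities survive a small perturbation of the vectors $\Phi(z_i)$. So we may assume that every N of these vectors are independent. Apply Forster's theorem, and replace each W by the unit vector in the direction of $A^{-T}W$. This preserves all signs. We may therefore assume from the start that the $\Phi(z_i)$ are unit vectors with second moment matrix I/N.

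By (7) and property 2 of μ,

$$2^{1-M}\ge\frac1K\sum_i|\langle W,\Phi(z_i)\rangle|\ge\frac1K\sum_i\langle W,\Phi(z_i)\rangle^2=\frac1N.\qquad\square$$

**Corollary 1.** *Assume (1). For some $f\in\mathrm{Maj}(t,n)$, every polynomial that has the sign of f on the ℓ-robust points of $B^n$ has degree $\Omega(\sqrt t/(\ell\log t))$.*

**Proof:** By restricting to a subspace, we may take $n=\lceil C_0t/\ell^2\rceil=O(t^2)$. If degree d always suffices, then the monomials of degree at most d, suitably scaled, form a lifting of dimension at most $(n+1)^d$. Apply Theorem 2. □

The lower bound does not depend on the discontinuity of threshold units. Consider

$$F(x)=\frac1{\sqrt s}\sum_{i\le s}\min(|x_i|,1/\rho).$$

This function is 1-Lipschitz. It is computed by one hidden layer of 4s ReLU units with weight vectors $\pm e_i$.

**Corollary 2.** *Assume (1), and let Φ map $B^n$ to the unit ball of a Hilbert space. There is an orthogonal U such that every W satisfying $|\langle W,\Phi(x)\rangle-F(U^Tx)|\le\ell/5$ on $B^n$ has norm at least $\exp(c\sqrt t/\ell)$.*

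**Proof:** When $(x_1,\dots,x_s)=u/\rho$ with u integral, F(x) is 27ℓ times the fraction of nonzero entries of u. Property 1 of μ therefore gives $f_0(x)(24.3\ell-F(x))\ge0.35\ell$ almost everywhere.

Choose U by applying property 3 to $\Psi(x)=(\Phi([x]),1)/\sqrt2$. Rounding costs ℓ/20 and the approximation costs ℓ/5, so

$$f_0(x)\left(24.3\ell-\langle W,\Phi([Ux])\rangle\right)\ge\ell/10.$$

Integrating gives $\ell/20\le\sqrt2\,(\|W\|+1)\,2^{-M}$. The claim follows because $M\ge c\sqrt t/\ell\ge c/\ell^2$. □

### 4.2. A matching kernel

For the upper bound, we average the vote over a small random displacement. Gaussian noise would lose a logarithmic factor in the exponent. We use instead a noise that has bounded frequency along each normal vector. Its construction is in the appendix.

**Lemma 3.** *Let $w_1,\dots,w_t$ be unit vectors, and let $\Lambda=C\sqrt t/\ell$ for a sufficiently large C. There is a random vector ξ such that $\mathsf P(\|\xi\|>\ell)\le1/(4t)$ and the characteristic function of each $w_j\cdot\xi$ vanishes outside $[-\Lambda,\Lambda]$.*

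**Theorem 3.** *For every n, odd t and $0<\ell\le1$, the kernel $1/(2-x\cdot x')$ gives a lifting for ℓ-robust majorities with margin at least $\exp(-C\sqrt t/\ell)$. There is also a lifting of dimension at most $n\exp(C\sqrt t/\ell)$.*

**Proof:** Fix $f\in\mathrm{Maj}(t,n)$, and take ξ from Lemma 3. Define

$$\psi_j(\tau)=2\,\mathsf P(\tau+w_j\cdot\xi\ge b_j)-1,\qquad g(x)=\sum_j\psi_j(w_j\cdot x).$$

So g(x) is the expected sum of the t votes, each ±1, at the point x + ξ. That sum is an odd integer of absolute value at most t. For every ℓ-robust x it follows that

$$f(x)g(x)\ge\left(1-\frac1{4t}\right)-\frac t{4t}\ge\frac12.$$

Fourier inversion for the density of $w_j\cdot\xi$ gives

$$|\psi_j^{(m)}|\le\frac1\pi\int_{-\Lambda}^{\Lambda}|\theta|^{m-1}d\theta\le\Lambda^m\qquad(m\ge1).$$

Hence $\psi_j(\tau)=\sum_{m\ge0}a_{jm}\tau^m$ with $|a_{jm}|\le\Lambda^m/m!$.

The kernel has the feature map $\Phi(x)=\bigoplus_{m\ge0}2^{-(m+1)/2}x^{\otimes m}$, of norm at most 1. We have $g(x)=\langle W,\Phi(x)\rangle$ for

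$$W=\sum_{j,m}2^{(m+1)/2}a_{jm}\,w_j^{\otimes m}.$$

The absolute values of these coefficients sum to at most $D=\sqrt2\,t\,e^{\sqrt2\Lambda}$. So the margin is at least $1/(2D)=\exp(-O(\sqrt t/\ell))$.

For the dimension, round x and the $w_j$ to a fixed net of $B^n$ with mesh $1/(16t\Lambda)$ and size at most $(Ct\Lambda)^n$. Then truncate the power series at degree $d=O(\Lambda)$. Each of these two steps changes g by at most 1/8.

Only finitely many vectors are now involved, namely Φ(x) and $w^{\otimes m}$ for net points x, w and m ≤ d. By Corollary 2 of Arriaga and Vempala (2006), random projection to k dimensions changes an inner product of two vectors in the unit ball by more than η with probability at most $4e^{-(\eta^2-\eta^3)k/4}$. Take η = 1/(8D). By a union bound, some projection with $k=O(D^2n\log(t\Lambda))$ preserves all these inner products to within η. This changes g by at most a further 1/8, so all required signs survive. Rescaling gives the lifting. □

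With the kernel perceptron (Freund & Schapire, 1999), it follows that ℓ-robust majorities can be learned to error ε, with confidence 1 − δ, in time $n\cdot\exp(O(\sqrt t/\ell))\cdot\mathrm{poly}(1/\epsilon,\log(1/\delta))$.

### 4.3. Random projection

We now require the summary to be linear, but allow an arbitrary classifier to act on it.

A Gaussian $n\times k$ matrix R with $k=O((t+\log(1/\epsilon\delta))/\ell^2)$ is enough for any ℓ-robust function of t half-spaces. To see this, apply the inner product bound above, with η = ℓ/2, to x and each point of a 1/2-net of the unit sphere in the span of the normals. The net has at most $5^t$ points. Except with probability εδ, the component of $RR^Tx/k-x$ in that span then has length at most ℓ, so $f(RR^Tx/k)=f(x)$. By Markov's inequality, this classifier has error at most ε with probability 1 − δ.

For majorities, this simple bound is nearly the best possible.

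**Theorem 4.** *Assume (1), and let R be a random $n\times k$ matrix with any distribution, where $k\le ct/(\ell^2\log t)$. There are $f\in\mathrm{Maj}(t,n)$ and an ℓ-robust distribution $\mathcal D$ such that every family of classifiers $h_R:\mathbb R^k\to\{-1,1\}$, even one chosen with knowledge of f and $\mathcal D$, satisfies*

$$\mathsf E_R\,\mathsf P_{x\sim\mathcal D}\left(h_R(R^Tx)\ne f(x)\right)\ge\frac12-\frac1t.$$

**Proof:** We fix c first and then $\ell_0$, so t may be assumed large. Extra columns can only help the classifier, so assume that R has rank $k=\lfloor ct/(\ell^2\log t)\rfloor$. In this proof, M is the least admissible number that is at least $3\log_2t$.

We first show that if $\omega^2\ge4eM$, then

$$d_{TV}\left(\nu_+*N(0,\omega^2),\ \nu_-*N(0,\omega^2)\right)\le2^{-M}. \tag{8}$$

The density of $\nu_\sigma*N(0,\omega^2)$ relative to $N(0,\omega^2)$ is $\sum_m\mathsf E_{\nu_\sigma}[(u/\omega)^m]\,\mathrm{He}_m(z/\omega)/m!$. The Hermite polynomials $\mathrm{He}_m$ are orthogonal with squared norm m!. By Lemma 1, the squared $L^2$ distance between the two densities is at most

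$$4\sum_{m>M}\frac{M^{2m}}{\omega^{2m}\,m!}\le4\sum_{m>M}\left(\frac{eM}{\omega^2}\right)^m\le\frac43\,4^{-M}.$$

Total variation is at most half the $L^2$ distance, so (8) follows.

Now choose σ = ±1 uniformly. Draw $u\sim\pi_{\sigma,0}$ and $g\sim N(0,I_{n-s}/4n)$, and set $x=(u/\rho,g)$. By (2), (3) and Gaussian concentration, except with probability $t^{-2}$ the vector u is a pattern of type σ, $\|u\|\le\rho/2$, and $\|g\|^2\le3/4$. Let $\mathcal D_0$ be the law of x conditioned on this event. It lies in $B^n$. By Lemma 2, it is ℓ-robust for $f_0$, with label σ. We analyze the unconditioned law, at a cost of $t^{-2}$ in the error.

Rotate the concept and the distribution by a uniformly random U. Given R and U, the observation $R^TUx$ is a function of Vx, where the rows of V are an orthonormal basis of the column space of $U^TR$. This is a uniformly random k-dimensional subspace. Write $V=(V_1,V_2)$, where $V_1$ consists of the first s columns $v_1,\dots,v_s$. Except with probability $t^{-2}$,

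$$\|v_i\|^2\le2k/n\quad(i\le s),\qquad \|V_1\|_{op}^2\le1/2.$$

Indeed, the first condition fails with probability at most $se^{-\Omega(k)}$. The second fails with probability at most $5^se^{-\Omega(n)}$, by a 1/2-net of $S^{s-1}$.

Fix such a V. Since $V_2V_2^T=I-V_1V_1^T\succeq I/2$, the vector $V_2g$ is distributed as $N(0,I_k/8n)$ plus an independent Gaussian vector. Change the coordinates of u from $\nu_+$ to $\nu_-$ one at a time. At step i, the observation has the form

$$u_iv_i/\rho+N(0,I_k/8n)+(\text{an independent vector}).$$

It can be simulated from $u_i+N(0,\omega^2)$ with $\omega^2=\rho^2/16k$. For small c we have $\omega^2\ge4eM$. By (8), the laws of Vx under the two labels are within total variation $s2^{-M}\le t^{-2}$.

The optimal error, averaged over R and U, is therefore at least $1/2-3t^{-2}\ge1/2-1/t$. Some fixed U attains at least this average. □

## 5. Discussion

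### 5.1. Categories that tolerate exceptions

An intersection describes a category whose members must pass every test. Suppose instead that up to r of the t tests may fail, where t ≥ 2r + 1. This class contains the majorities of 2r + 1 half-spaces, padded with tests that always pass.

Fix $\ell\le\ell_0$ and let $n\ge C_0t/\ell^2$. By Theorem 2, once r grows faster than $\log^2t$, no fixed family of polynomially many features makes the robust members of this class linearly separable. The success of short summaries for intersections thus depends on the logical form of the concept as well as on its robustness.

### 5.2. Open problems

Each of our hard distributions is built around a hidden set of axes, and a learner may try to find these axes from the data. Can an algorithm that chooses its own features learn all robust majorities in time $\mathrm{poly}(n)\cdot\exp(o(\sqrt t))$, for fixed ℓ and under every robust distribution?

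Two quantitative questions also remain. Is the factor log t in Theorem 4 necessary? Does the exponent $\sqrt t/\ell$ in Theorem 3 persist when the votes have arbitrary real weights?

## Appendix

**Proof:** (of Lemma 3.) The matrix $S=\sum_jw_jw_j^T$ has trace t. Let E be the span of its eigenvectors with eigenvalue greater than $\sqrt t$. Then $r=\dim E\le\sqrt t$. Let $e_1,\dots,e_r$ be an orthonormal basis of E, and let $w_j^\perp$ be the component of $w_j$ orthogonal to E. Let $v_1,\dots,v_{r+t}$ be the vectors

$$\sqrt{2r}\,e_1,\ \dots,\ \sqrt{2r}\,e_r,\qquad 2w_1^\perp,\ \dots,\ 2w_t^\perp.$$

For every j, some i satisfies $|w_j\cdot v_i|\ge1$. If $\|w_j^\perp\|^2\ge1/2$, take $v_i=2w_j^\perp$. Otherwise the component of $w_j$ in E has squared length above 1/2, so $|w_j\cdot e_i|\ge1/\sqrt{2r}$ for some i.

The Gram matrix Γ of the $v_i$ has trace at most $2r^2+4t\le6t$. Its operator norm is at most $\max(2r,4\sqrt t)=4\sqrt t$. Hence $\|\Gamma\|_F^2\le24t^{3/2}$.

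Let $\eta_1,\dots,\eta_{r+t}$ be independent, with density proportional to $(\sin(z/10)/z)^{10}$. This density is symmetric and has a finite eighth moment. Its Fourier transform vanishes outside [−1,1]. Define

$$\xi=\frac1\Lambda\sum_i\eta_iv_i.$$

The characteristic function of $w_j\cdot\xi$ is a product over i. A factor with $|w_j\cdot v_i|\ge1$ vanishes outside $[-\Lambda,\Lambda]$, and so the product does too.

Finally, $X=\Lambda^2\|\xi\|^2=\eta^T\Gamma\eta$ has mean O(t). Whittle (1960) proved that a quadratic form in independent centered variables with bounded eighth moments satisfies $\mathsf E|X-\mathsf EX|^4=O(\|\Gamma\|_F^4)$. Here this is $O(t^3)$. For C large enough, Markov's inequality gives

$$\mathsf P(\|\xi\|>\ell)=\mathsf P(X>C^2t)\le\frac{O(t^3)}{(C^2t/2)^4}\le\frac1{4t}.\qquad\square$$
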